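# Bayesian Filtering by Gradient Descent without the Stop-Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Belief Flow Filter stores a posterior in the weights of a generative model and moves them by one gradient step per observation. Its loss contains a stop-gradient copy of the weights, through which the step can imitate any recurrence. We ask which Bayesian filters remain available when the step follows the true gradient of a fixed loss.

For exact filtering of a frequently observed finite-state Markov process, the answer is detailed balance. Reversible dynamics admit an explicit loss whose stable gradient step performs prediction and Bayes' rule at once. Irreversible dynamics impose an error floor on smooth stable steps, independent of the number of weights.

For approximate filtering, strongly convex losses track every filter with memory $n$. At normalized learning rate $\beta\le1$, the optimal weight precision in the worst case is $\Theta(\log n+\log^2(2/\beta))$ bits. A linear head needs $\Omega(\sqrt n)$ bits.

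## 1 Introduction

A Bayesian filter transports a distribution along the dynamics and reweights it by each new observation. Feng, Wang, Zhang and Wu [1] propose to do both by test-time training [2]. Their Belief Flow Filter (BFF) decodes a belief from weights $\theta$, which take one gradient step on

$$\|f_\phi(\theta)-g_\phi(\operatorname{sg}[\theta],o_{t+1},a_t)\|^2. \tag{1}$$

They prove that this step can realize any continuous update. The proof takes $f_\phi$ to be the identity and places the whole update inside $g_\phi$, behind the stop-gradient $\operatorname{sg}$. It therefore says nothing about what descent on a loss can do.

There are reasons to expect that descent can do little. A true gradient step has a symmetric Jacobian, and a stable one comes to rest when its input is constant. Physical beliefs rotate and travel.

*Which Bayesian filters are gradient descent?* We answer this for exact and for approximate filtering. Our contributions are:

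(1) **Exact filtering is equivalent to detailed balance.** We give a closed-form loss for every reversible finite-state process. For every irreversible one, observed frequently enough, we prove an error floor (Theorem 3.1). The obstruction disappears just beyond the stability threshold (Proposition 3.2).

(2) **Convex losses suffice for approximate filtering.** Strongly convex losses track every filter of memory $n$ on every input sequence. At a fixed learning rate they use $O(n\log n)$ weights per input bit and $O(\log n)$ bits of precision, with no external clock (Theorem 4.1).

(3) **The price of a small learning rate is determined.** Rate $\beta$ costs an additional $\Theta(\log^2(2/\beta))$ bits. The lower bounds already hold for advection past one sensor, with any number of weights (Theorem 4.2).

## 2 Background

### 2.1 Problem Setup

Write $y_t\in\mathcal Y$ for the new information at time $t$, which is $(o_t,a_{t-1})$ in [1]. From a fixed prior $b_0$, the belief evolves by the filtering operator, $b_t=K(b_{t-1},y_t)$. We compare beliefs in total variation (TV).

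### 2.2 Gradient Filters

A **gradient filter** consists of $C^2$ losses $\ell(\cdot\,;y)$ on $\mathbb R^P$, a step size $\eta>0$, initial weights $\theta_0$, and a decoder $\Phi$ from weights to beliefs. The weights follow

$$\theta_t=\mathcal K(\theta_{t-1},y_t):=\theta_{t-1}-\eta\nabla\ell(\theta_{t-1};y_t). \tag{2}$$

We require that the set $\mathcal R$ of reachable weights is bounded and that $\Phi$ is Lipschitz on $\mathcal R$. In BFF, the decoder is the frozen backbone together with its flow ODE. Three quantities describe a gradient filter.

- Its **error** is the supremum of $\mathrm{TV}(\Phi(\theta_t),b_t)$ over all times and input sequences.
- Its **sharpness**, or normalized learning rate, is $\beta=\sup_{\theta,y}\lambda_{\max}(\eta\nabla^2\ell(\theta;y))$. The filter is **stable** if $\beta<2$, the usual condition for descent.
- Its **precision** is $\log_2\kappa$, where $\kappa=\operatorname{diam}(\mathcal R)\operatorname{Lip}(\Phi)$. This counts the bits to which the weight vector must be known, relative to its range.

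Precision is the relevant resource for approximation. Without a bound on it, one weight could store an entire discrete history in its digits.

**Remark 2.1 (Two-head form).** Suppose $\ell=\langle a(\theta),g(y)\rangle$ with finite-dimensional $a$ and $g$. This holds whenever there are finitely many distinct losses. On a ball containing $\mathcal R$, put $f=(-a/2,\sqrt{R^2-\|a\|^2/4})$ with $R$ large. Then $\|f(\theta)-(g(y),0)\|^2$ equals $\ell$ up to a term free of $\theta$. Such losses are therefore instances of (1) with $\operatorname{sg}[\theta]$ deleted.

## 3 Exact Filtering by Gradient Descent

### 3.1 Detailed Balance

Let the hidden state be a Markov process on $N$ states, with irreducible generator $Q$ and stationary law $\pi$. It is observed every $\Delta$ time units, so the transition matrix $G=e^{\Delta Q}$ has positive entries. The input is the normalized likelihood vector $y$ in the probability simplex $\mathcal Y$, and

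$$K(b,y)=\frac{\operatorname{diag}(y)G^\top b}{\langle y,G^\top b\rangle}.$$

Every interior $y$ arises from one fixed sensor, which reports the indicator vector of the state plus standard Gaussian noise.

Call a gradient filter **smooth** if $\mathcal K$ is jointly $C^2$ in $(\theta,y)$. On $\overline{\operatorname{conv}}\,\mathcal R\times\mathcal Y$, let $H\ge1$ bound $\|\partial_\theta\mathcal K\|$. Let $\Lambda\ge2$ bound $\operatorname{Lip}(\Phi)$ and the first two derivatives of $\mathcal K$ there.

**Theorem 3.1 (Exact filtering and detailed balance).**

(i) *Suppose $\pi_iQ_{ij}=\pi_jQ_{ji}$ for all $i,j$. Then for every $\Delta>0$ there is a smooth gradient filter with $N$ weights, sharpness at most $1$ and error zero. It has $\eta=1$ and*

$$\ell(\theta;y)=\tfrac12\|\theta\|^2-\sqrt{1+\theta^\top M_y\theta},\qquad M_y=\alpha S^{1/2}\operatorname{diag}(y)S^{1/2}, \tag{3}$$

*where $S=\Pi^{-1/2}G^\top\Pi^{1/2}$, $\Pi=\operatorname{diag}(\pi)$, and $\alpha$ is a large constant. The decoder normalizes $\Pi^{1/2}S^{-1/2}\theta$.*

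(ii) *Suppose detailed balance fails. Then for every sufficiently small $\Delta>0$, every stable smooth gradient filter has error at least $\Lambda^{-C}$. The constant $C$ depends only on $Q,\Delta,H$, and in particular not on $P$.*

Part (i) holds because reversibility lets us split the prediction step into two symmetric halves, one on each side of the likelihood. For part (ii), every probability current can be exposed by some constant likelihood, under which the belief spirals. Stable descent cannot spiral near its resting point. The proof is in Appendix D.

### 3.2 The Stability Threshold

**Proposition 3.2 (The threshold 2 is sharp).** *For every $Q$, $\Delta$ and $\delta>0$, there is a smooth gradient filter with $2N+1$ weights, sharpness at most $2+\delta$ and error zero.*

Beyond the threshold, one weight can flip its sign forever. It serves as a clock that passes the belief between two registers.

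## 4 Approximate Filtering with Convex Losses

We now allow a small error and let the loss quantize its input. In exchange we require convex losses and an arbitrarily small learning rate.

### 4.1 Every Filter with Finite Memory

Say that a filter has **memory $(n,B,\varepsilon)$** if there is a code $\mathcal Y\to\{0,1\}^B\setminus\{0\}$ such that two histories with the same last $n$ codewords have beliefs within $\varepsilon$. Short histories are padded with zeros. The state space is arbitrary, and the input may include actions.

**Theorem 4.1 (Upper bound).** *Let a filter have memory $(n,B,\varepsilon)$, and let $0<\beta\le1$. There is a gradient filter with strongly convex $C^\infty$ losses, sharpness at most $\beta$, error at most $\varepsilon$, and*

$$P\le CB\,(n\log n+\beta^{-C}),\qquad \kappa\le\sqrt B\,n^C\exp\!\big(C\log^2(2/\beta)\big).$$

*Here $C$ is an absolute constant.*

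For example, the filters of Section 3 have $n,B=O(\log(1/\varepsilon))$, since $G$ contracts Hilbert's projective metric. Irreversible dynamics can thus be tracked with $\kappa$ polylogarithmic in $1/\varepsilon$. This is consistent with Theorem 3.1, because a quantized loss is not smooth in $y$.

The proof, in Appendix E, has two stages.

**Reading the latest input.** A small step cannot overwrite a register, so even the latest input is hard to recover. We stack layers, each recording where the layers below have recently been. Each new layer doubles the time span over which different inputs leave distinguishable weights. After $O(\log(2/\beta))$ layers, the last $\mathrm{poly}(1/\beta)$ inputs are readable.

**Extending the window.** A readable window lets us extract clock ticks from the data. The ticks drive a shift register made of slowly turning projections. If the ticks stop, the input is locally periodic and needs no storage. This extends a window of length $n^{2/3}$ to length $n$ at polynomial cost.

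### 4.2 Matching Lower Bounds

In the **advection model**, the state lies in $\{0,1\}^n$ and is initially uniform. At each step it shifts by one cell, and an independent fair bit enters. One sensor reads the entering bit, with error probability $1/4$. This filter has memory $(n,2,0)$.

**Theorem 4.2 (Lower bounds).** *Consider a gradient filter for the advection model with error at most $1/8$ and any number of weights. For absolute constants $c,C>0$:*

(i) *If the losses are convex and the sharpness is at most $\beta\le1$, then*

$$\log\kappa\ge c\big(\log n+\log^2(2/\beta)\big)-C.$$

(ii) *If $\ell=\|F\theta-g(y)\|^2$ with $F$ linear, then $\log\kappa\ge c\sqrt n-C$, for any step size.*

Part (i) matches Theorem 4.1 in both parameters. Part (ii) shows that the bit count for a linear head is exponentially larger than for a general convex loss. The proof is in Appendix F.

## 5 Conclusion

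The stop-gradient in BFF has a precise role. Without it, smooth stable descent filters a frequently observed finite-state process exactly if and only if the process is reversible. For approximation it can be removed, even with strongly convex losses. The price is $\Theta(\log n+\log^2(2/\beta))$ bits of precision.

## References

[1] R. Feng, C. Wang, T. Zhang, T. Wu. Bayesian filtering in physical systems via test-time trained flow matching. arXiv:2609.23383.

[2] Y. Sun et al. Learning to (learn at test time): RNNs with expressive hidden states. arXiv:2407.04620.

[3] Y. Ollivier. Online natural gradient as a Kalman filter. *Electron. J. Stat.*, 2018.

[4] G. Bencomo, J. Snell, T. Griffiths. Implicit maximum a posteriori filtering via adaptive optimization. arXiv:2311.10580.

[5] A. Halder, T. Georgiou. Gradient flows in uncertainty propagation and filtering of linear Gaussian systems. CDC, 2017.

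[6] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[7] Strict stability limits reliable counting with test-time gradient updates. arXiv:2612.10530.

[8] Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. NeurIPS, 2024.

[9] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT, 2019.

[10] S. Boyd, L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 1985.

[11] D. Hershkowitz, V. Mehrmann, H. Schneider. Matrices with sign symmetric diagonal shifts or scalar shifts. *SIAM J. Algebraic Discrete Methods*, 1987.

[12] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 1982.

[13] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

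[14] B. Awerbuch, A. Goldberg, M. Luby, S. Plotkin. Network decomposition and locality in distributed computation. FOCS, 1989.

[15] Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.

[16] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[17] T. Mori et al. Rigorous bounds on the heating rate in Thue–Morse quasiperiodically and randomly driven quantum many-body systems. *Phys. Rev. Lett.*, 2021.

[18] Matching subsequence counts does not determine whether a network learns. arXiv:2612.36159.

[19] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.

[20] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

## A Notation

Norms are Euclidean or operator norms. The positive constants $c,C$ may change between lines, and they are absolute in Appendices E and F.

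Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge2$, the **cutoff** of a smooth function $g$ is $g^{[R]}(x)=\zeta(\|x\|/R)g(x)$. If $|g(0)|\le L$ and $\|\nabla g\|\le L$, the product rule gives, in every dimension,

$$|g^{[R]}|\le CLR,\qquad\|\nabla g^{[R]}\|\le CL,\qquad\big\|\nabla^2g^{[R]}-\zeta(\|x\|/R)\nabla^2g\big\|\le CL/R. \tag{4}$$

## B Related Works

**Filtering as optimization.** Kalman updates have been written as natural gradient steps [3], as several suitably tuned gradient steps [4], and as proximal steps [5]. These accounts carry a covariance or preconditioner, or treat prediction separately. In (3), one Euclidean step on a fixed loss performs the whole non-Gaussian recursion.

**Expressivity of gradient updates.** Negative eigenvalues enable state tracking in linear recurrences [6], and strict stability limits counting by test-time gradient updates [7]. Our sign-flipping clock and the elementary $\log n$ lower bound use the same mechanisms. The difficulty of copying with real spectra is studied in [8], and Theorem 4.2(ii) is a short consequence of [19].

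Online gradient descent can encode polynomial-space computation when the example sequence is designed for it [9]. Here the inputs are arbitrary. Classical fading-memory universality [10] gives no bound on precision.

**Proof ingredients.** Lemma D.1 is close to the characterization of diagonal shifts in [11], and we include a direct proof. The clock combines Krieger's markers [12], Linial's color reduction [13] and ruling sets [14]. Moving a vector by turning projections is Zeno dragging [15]. Random Fourier features are from [16]. Thue–Morse cancellation produces a squared logarithm in driven quantum systems [17], and related cancellations appear in work on training order [18].

## C Limitations, Discussion and Future Work

**Scope.** The results concern worst-case error. The decoder is an arbitrary Lipschitz map, and in Theorem 4.1 it performs the inference from the stored window. We do not show that a particular backbone represents it, or that outer training finds our losses. The exponents are not optimized.

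**Remaining cases.** Theorem 3.1 treats uncontrolled finite-state dynamics with a full family of likelihoods. Its second part is stated for small $\Delta$, though the proof covers any $\Delta$ for which some $\operatorname{diag}(y)G^\top$ has a non-real eigenvalue. Whether nonconvex losses can avoid the $\log^2(2/\beta)$ term remains open.

## D Proof of Theorem 3.1 and Proposition 3.2: Exact Filtering

### D.1 Reversible Dynamics

By detailed balance, $\Pi^{-1/2}Q^\top\Pi^{1/2}$ is symmetric. Hence $S$ is positive definite, and its entries are positive. The square root in (3) is convex in $\theta$, so the sharpness is at most $1$. The step is

$$\theta^+=\frac{M_y\theta}{\sqrt{1+q}},\qquad q=\theta^\top M_y\theta.$$

Since

$$M_yS^{1/2}\Pi^{-1/2}b=\alpha S^{1/2}\Pi^{-1/2}\operatorname{diag}(y)G^\top b,$$

the relation $\theta_t\propto S^{1/2}\Pi^{-1/2}b_t$, with a positive factor, is preserved. Choose $\theta_0$ of norm one satisfying it. The decoder is then exact.

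It remains to bound the weights. For $\theta=S^{1/2}z$ with $z\ge0$ and $z\ne0$, we have $q=\alpha\sum_iy_i(Sz)_i^2$, and every $(Sz)_i$ is positive. By compactness we can choose $\alpha$ so that $q\ge2\|\theta\|^2$ on this cone, for all $y$. If $\|\theta\|\ge1$, then

$$\frac43\le\frac{q}{\|\theta\|^2}\cdot\frac q{1+q}\le\|\theta^+\|^2\le\|M_y\|.$$

The weights thus stay in a compact part of the cone that excludes zero. The decoder is Lipschitz there. This proves (i). ∎

Replacing $\sqrt{1+q}$ by a polynomial that is $C^2$-close on a large interval preserves the direction of $\theta^+$ and an invariant annulus. So an exact filter also exists in the two-head form of Remark 2.1, with sharpness below $2$ on a ball containing $\mathcal R$.

### D.2 Irreversibility Produces a Complex Eigenvalue

**Lemma D.1.** *If $Q$ violates detailed balance, then $Q+D$ has a non-real eigenvalue for some real diagonal $D$.*

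*Proof.* Suppose all these spectra are real. Every principal submatrix inherits this property: send one diagonal entry to infinity, divide the characteristic polynomial by it, and apply Hurwitz's theorem.

**A chordless cycle.** By Kolmogorov's criterion, some simple cycle has forward and backward rate products $F_+>F_-\ge0$. Take a shortest one, labelled $1,\dots,m$, where $m\ge3$.

A chord with $Q_{ij}>0$ would split it into two shorter cycles, both balanced. The one that uses $i\to j$ and then the forward arc has positive product, so $Q_{ji}>0$. Multiplying the two balance equations then gives $F_+=F_-$. Hence there are no chords.

**A zero with opposite slopes.** Let $A$ be the principal submatrix on the cycle. Put $X=\operatorname{diag}(x)-A$ and $f(x)=\det X$. Let $\tau$ be the principal minor of $X$ on $\{2,\dots,m-1\}$. Expanding cofactors gives

$$\operatorname{adj}(X)_{1m}=A_{1m}\tau+A_{12}\cdots A_{m-1,m},\qquad \operatorname{adj}(X)_{m1}=A_{m1}\tau+A_{m,m-1}\cdots A_{21}.$$

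These affine functions of $\tau$ are linearly independent because $F_+\ne F_-$. As $\tau$ takes all real values, we can choose $x_2,\dots,x_{m-1}$ to make their product negative.

By the Desnanot–Jacobi identity, the product equals $\partial_1f\,\partial_mf-f\,\partial_1\partial_mf$. So $f$ is a nonconstant bi-affine function of $(x_1,x_m)$ and has a real zero $x$. At this zero, $\partial_1f\,\partial_mf<0$.

**The contradiction.** Put $p(\lambda)=f(x+\lambda\mathbf1)$ and $q_i(\lambda)=\partial_if(x+\lambda\mathbf1)$. The polynomials $q_i$ and $p+sq_i$, for $s\in\mathbb R$, have only real zeros. Hence $p/q_i$ is never real on the upper half-plane. Since $p/q_i\sim\lambda$ at infinity, its imaginary part is positive there.

For $i=1,m$, the zero of $p/q_i$ at the origin must therefore be simple, with $p'(0)/q_i(0)>0$. This gives $q_1(0)q_m(0)>0$, a contradiction. ∎

### D.3 The Error Floor

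Constants here depend only on $Q,\Delta,H$. Let $\varepsilon$ be the error.

**A spiralling belief.** Take $D$ from Lemma D.1, and let $y^*$ be proportional to the diagonal of $e^{\Delta D}$. As $\Delta\to0$,

$$(e^{\Delta D}e^{\Delta Q^\top}-I)/\Delta\to D+Q^\top.$$

So for small $\Delta$, the positive matrix $\operatorname{diag}(y^*)G^\top$ has a non-real eigenvalue. Let $b^*$ be its normalized Perron vector.

The eigenvalues of $J=\partial_bK(b^*,y^*)$ on the tangent space of the simplex are the other eigenvalues divided by the Perron root. Thus $J$ has a non-real eigenvalue $\lambda$, with a left eigenfunctional $\omega$. The map $y\mapsto K(b^*,y)$ is a diffeomorphism of the open simplex. We may therefore fix a unit tangent vector $v$ with $\omega(\partial_yK\,v)\ne0$.

**A resting weight vector.** Feed $y^*$ forever. Then $b_t\to b^*$ by Perron–Frobenius. Each step lowers $\eta\ell(\cdot\,;y^*)$ by at least $(1-\beta/2)\|\theta_{t+1}-\theta_t\|^2$. The weights are bounded, so their increments tend to zero, and a limit point $\theta^*$ is fixed.

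Extend $\Phi$ continuously to $\overline{\mathcal R}$. The error is still at most $\varepsilon$ along every input word started from $(\theta^*,b^*)$. The Jacobian $A=\partial_\theta\mathcal K(\theta^*,y^*)$ is symmetric, with $\|A\|\le H$.

**A probing input.** Let $p(z)=T_d(z/H)=\sum_jc_jz^j$, where $T_d$ is the Chebyshev polynomial of degree $d\ge1$. Then

$$|c_j|\le3^d,\qquad\|p(A)\|\le1,\qquad|p(\lambda)|\ge(\varrho^d-1)/2$$

for a constant $\varrho>1$. Feed the inputs $y^*+rc_jv$ for $j=d,\dots,0$, and call the result $(\theta,b)$.

Along the way, the weights stay within $C^d\Lambda r$ of $\theta^*$. Each Taylor remainder is thus at most $C^d\Lambda^3r^2$, and is amplified by at most $H$ per step. The same reasoning applies to the smooth map $K$. For a constant $C_1$,

$$\|\theta-\theta^*-r\,p(A)\partial_y\mathcal K\,v\|\le C_1^d\Lambda^3r^2,\qquad \|b-b^*-r\,p(J)\partial_yK\,v\|_1\le C_1^dr^2.$$

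Applying $\omega$ to the main term of the second estimate gives

$$cr|p(\lambda)|-C_1^dr^2\le\mathrm{TV}(b,b^*)\le2\varepsilon+\Lambda^2r+C_1^d\Lambda^4r^2.$$

Choose $d\le C\log\Lambda$ with $c|p(\lambda)|\ge\Lambda^2+4$, and set $r=C_1^{-d}\Lambda^{-4}$. If $C_1$ is large, the inputs lie in the open simplex. We obtain $\varepsilon\ge r\ge\Lambda^{-C}$, which proves (ii). ∎

### D.4 Proof of Proposition 3.2

Extend $K(\cdot,y)$ to a map $F(\cdot,y)$ on $\mathbb R^N$ that is jointly smooth and compactly supported. Define

$$U(u,v)=\zeta(\|v\|/\rho)\langle v,F(u,y)\rangle+M\sqrt{1+\|v\|^2}.$$

Then $\nabla U(u,0)=(0,F(u,y))$. The first term is supported on $\|v\|\le2\rho$. Its Hessian blocks $uu$, $uv$, $vv$ have norms $O(\rho)$, $O(1)$, $O(1/\rho)$. Taking $\rho$ small and then $M$ large gives $\nabla^2U\succeq-I/2$.

Since $\nabla U$ is bounded, (4) gives $\nabla^2U^{[R]}\succeq-I$ for large $R$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-1/2$ and to $1$ above $1/2$. For $\theta=(z,u,v)$, put

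$$V=-\tfrac12z^2+\chi(z/R')\,U^{[R]}(u,v)+\big(1-\chi(z/R')\big)U^{[R]}(v,u).$$

For large $R'$ we have $\nabla^2V\succeq-(1+\delta)I$. The loss $\frac12\|\theta\|^2-V$ with $\eta=1$ therefore has sharpness at most $2+\delta$. Its step is $\nabla V$, which maps

$$(R',b,0)\mapsto(-R',0,K(b,y)),\qquad(-R',0,b)\mapsto(R',K(b,y),0).$$

Start at $(R',b_0,0)$ and decode by $u+v$. ∎

## E Proof of Theorem 4.1: The Convex Construction

Take $\eta=1$ and, until E.4, inputs in $\{0,1\}$. Losses have **curvature in $[\mu,\beta]$** if all their Hessians have spectrum in that interval. For $0<\mu\le\beta\le1$,

$$(1-\beta)\|\theta-\theta'\|\le\|\mathcal K(\theta,y)-\mathcal K(\theta',y)\|\le(1-\mu)\|\theta-\theta'\|. \tag{5}$$

Each input sequence $(y_t)_{t\in\mathbb Z}$ then has a unique bounded trajectory, and $\theta_t$ depends only on the inputs up to time $t$. In this appendix $\mathcal R$ is the set of all such weights.

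An **$n$-memory with margin $m$** is a family of such losses for which $\|\theta_t-\theta_t'\|\ge m$ whenever the two input sequences differ in $(t-n,t]$. We always take $m\le1$.

### E.1 Adding a Layer

A gradient step couples its variables in both directions. The next lemma makes one direction negligible.

**Lemma E.1.** *Let $\ell$ and $x\mapsto h(\theta,x;y)$ have curvature in $[\mu,\beta']$. Suppose that $\|\nabla_\theta h\|\le\Gamma$, $\|\nabla_\theta\nabla_xh\|\le\Gamma$ and $\|\nabla_\theta^2h\|\le\Gamma^2$, where $\Gamma\ge1$. Suppose that along every trajectory of $\ell$, the recursion*

$$x_t=x_{t-1}-\nabla_xh(\theta_{t-1},x_{t-1};y_t)$$

*has a solution in the unit ball. Let $0<\nu\le1$ and $\delta=\mu\nu/8$, with $\beta'+2\delta\le1$.*

*Then there are losses with curvature in $[\mu-2\delta,\beta'+2\delta]$ and the following property. If two pairs $(\theta_t,x_t)$ and $(\theta'_s,x'_s)$ satisfy $\|\theta_t-\theta'_s\|\ge1/\Gamma$ or $\|x_t-x'_s\|\ge\nu$, the corresponding new weights are at least $\mu\nu^2/(16\Gamma)$ apart. The radius of $\mathcal R$ grows by at most $2\delta$.*

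*Proof.* Put $\sigma=\delta/\Gamma$ and use the loss $\ell(\theta;y)+\sigma^2h(\theta,\xi/\sigma;y)$ on weights $(\theta,\xi)$. Its Hessian is within $\delta+\delta^2$ of $\operatorname{diag}(\nabla^2\ell,\nabla_x^2h)$.

The sequence $(\theta_t,\sigma x_t)$ satisfies the new recursion up to an error $\sigma^2\Gamma=\sigma\delta$ per step. By (5), it stays within $2\sigma\delta/\mu=\sigma\nu/4$ of the true trajectory. Under either hypothesis, the two scaled pairs are at least $\sigma\nu$ apart. The true weights are therefore at least $\sigma\nu/2$ apart. The radius grows by at most $2\sigma\le2\delta$. ∎

### E.2 Reading the Latest Inputs with Small Steps

**Lemma E.2.** *For every sufficiently large integer $w$, there is a $w$-memory with curvature in $[1/(8w),1/w]$, at most $w^8$ weights, radius at most $2$, and margin $\exp(-C\log^2w)$.*

*Proof.* Set

$$\gamma=\frac1{2w},\qquad T=\lceil\gamma^{-1}\ln(8/\gamma)\rceil,\qquad E=(1-2\gamma)^{-T}\le w^C.$$

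Call the losses **$(p,m)$-separating** if, along every single trajectory,

$$0<t-s\le p\ \text{ and }\ y_s\ne y_t\quad\Longrightarrow\quad\|\theta_s-\theta_t\|\ge m.$$

The scalar loss $\frac\gamma2(\theta-y)^2$ is $(1,\gamma^2)$-separating. We will add $O(\log w)$ layers, each of which divides $m$ by at most $w^C$. Throughout, the curvature stays in $[\gamma/4,2\gamma]$, the radius stays at most $2$, and $P\le w^8$.

**Features.** Suppose the current losses are $(p,m)$-separating, and put $\rho=m/(4TE)$. The kernel

$$\mathsf k(\theta,\vartheta)=\exp\!\big(-\|\theta-\vartheta\|^2/(2\gamma^2\rho^2)\big)$$

is at most $\gamma^2/16$ at distances above $\rho$. Draw $D=w^7$ independent vectors $\omega_j\sim\mathcal N(0,(\gamma\rho)^{-2}I)$, and define the unit vector

$$\varphi(\theta)=D^{-1/2}\big(\cos\langle\omega_j,\theta\rangle,\ \sin\langle\omega_j,\theta\rangle\big)_{j\le D}.$$

Its inner products have expectation $\mathsf k$.

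By (5), the last $w^2$ inputs split $\mathcal R$ into $2^{w^2}$ sets of diameter at most $4e^{-w/8}$. Choose one point in each. By Hoeffding's inequality, the inner products at all pairs of these points are within $\gamma^2/32$ of $\mathsf k$, except with probability $2\cdot4^{w^2}e^{-cw^3}$. By Markov's inequality, $\max_j\|\omega_j\|\le w^C/\rho$ with probability at least $3/4$.

Fix a draw with both properties. Since $\rho\ge\exp(-C\log^2w)$ at every stage, Lipschitz continuity gives, for large $w$,

$$|\langle\varphi(\theta),\varphi(\vartheta)\rangle-\mathsf k(\theta,\vartheta)|\le\gamma^2/16\quad\text{on }\mathcal R\times\mathcal R. \tag{6}$$

**The layer.** Let $e_0,e_1$ be the basis of $\mathbb R^2$. With $R$ a large absolute constant, take

$$h(\theta,x;y)=\tfrac\gamma2\|x\|^2-\gamma\,\zeta(\|x\|/R)\,\langle e_y\otimes\varphi(\theta),x\rangle.$$

By (4), its curvature in $x$ lies in $[\gamma/2,3\gamma/2]$. It satisfies the derivative bounds of Lemma E.1 with $\Gamma=w^C/\rho$. On the unit ball, its recursion is

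$$x_t=(1-\gamma)x_{t-1}+\gamma\,e_{y_t}\otimes\varphi(\theta_{t-1}).$$

For $\vartheta\in\mathcal R$ and $a\in\{0,1\}$, define the count

$$N_t(\vartheta,a)=\gamma\sum_{r\le t:\ y_r=a}(1-\gamma)^{t-r}\,\mathsf k(\theta_{r-1},\vartheta)\in[0,1].$$

By (6), it is within $\gamma^2/16$ of $\langle x_t,e_a\otimes\varphi(\vartheta)\rangle$. So if some count differs by $3\gamma^2/4$ between two states, their vectors $x$ differ by at least $\nu:=\gamma^2/2$.

Say that time $r$ **visits** $(\vartheta,a)$ if $y_r=a$ and $\|\theta_{r-1}-\vartheta\|\le\rho$. In that case $\|\theta_r-\mathcal K(\vartheta,a)\|\le\rho$. The counts satisfy:

- (N1) $N_t(\theta_{t-1},y_t)\ge\gamma$.
- (N2) With no visit in $(s,t]$, we have $N_t\le(1-\gamma)^{t-s}N_s+\gamma^2/16$.
- (N3) With no visit in $(t-T,t]$, we have $N_t\le\gamma/4$.

**Doubling the span.** Let $0<t-s\le2p$, $y_s\ne y_t$ and $\|\theta_s-\theta_t\|\le\rho$. We claim that $\|x_s-x_t\|\ge\nu$.

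If no time in $(s,t]$ visits $(\theta_{s-1},y_s)$, the claim follows from (N1) and (N2). If no time in $(s-T,s]$ visits $(\theta_{t-1},y_t)$, it follows from (N1) and (N3). It remains to exclude the case in which both visits occur, at times $r$ and $r'$ respectively.

In that case $y_r\ne y_t$ and $\|\theta_r-\theta_t\|\le2\rho<m$. Separation forces $t-r>p$, so $d:=r-s<p$.

Now go backward from $\|\theta_{s+d}-\theta_s\|\le\rho$. Whenever $\|\theta_{i+d}-\theta_i\|<m$, separation gives $y_{i+d}=y_i$. Then (5) shows that the distance one step earlier is larger by a factor at most $(1-2\gamma)^{-1}$. Since $E\rho<m$, induction yields

$$y_{i+d}=y_i,\qquad\|\theta_{i+d}-\theta_i\|\le E\rho\qquad(s-T\le i\le s).$$

Shift $r'$ forward by $d$, at most $T$ times, until it reaches a time $r''\in(s,s+d]$. Then $y_{r''}=y_t\ne y_s$, while $\|\theta_{r''}-\theta_s\|\le TE\rho+2\rho<m$. This contradicts separation and proves the claim.

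Lemma E.1 now gives $(2p,mw^{-C})$-separating losses. After $\lceil\log_2T\rceil$ layers we have $p\ge T$.

**Comparing different trajectories.** Add one more layer. Consider two trajectories with $y_t\ne y_t'$ and $\|\theta_t-\theta'_t\|\le\rho$.

If a time $r\in(t-T,t]$ of the second trajectory visited $(\theta_{t-1},y_t)$, then $y'_r\ne y'_t$ and $\|\theta'_r-\theta'_t\|\le2\rho$. This contradicts separation. Hence (N1) and (N3) give $\|x_t-x_t'\|\ge\nu$, and Lemma E.1 produces a $1$-memory with margin $\exp(-C\log^2w)$.

Each layer adds $4D$ weights and changes the curvature bounds and the radius by $O(\gamma^3)$. The standing bounds therefore hold.

Finally, suppose two sequences last differ at time $t-j$ with $j<w$. By (5), their weights at time $t$ retain a fraction $(1-1/w)^j\ge1/e$ of this margin. So the losses form a $w$-memory. ∎

### E.3 Extending the Window

**Lemma E.3.** *Let $0<\beta\le1$, $n\ge C\beta^{-7}$ and $w=\lceil n^{2/3}\rceil$. Suppose there is a $w$-memory with $P$ weights, margin $m$ and curvature in $[1/(8w),\beta-1/w]$. Then there is an $n$-memory with $P+O(n\log n)$ weights, margin $cm/(Pn^6)$ and curvature in $[1/(8n),\beta-1/n]$. Its radius is larger by at most $1/n$.*

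*Proof.* Set

$$\mu=1/n,\qquad\gamma=\beta/4,\qquad a=\lceil\sqrt n\rceil,\qquad r=\lceil4\gamma^{-1}\ln n\rceil,\qquad k=2ar.$$

**Markers.** Let $W_s=y_s\cdots y_{s+2k}$, read also as a binary integer. Call $s$ **aperiodic** if $W_s$ has no period in $\{1,\dots,k\}$. For such $s$,

$$0<\prod_{j=1}^k|W_s-W_{s-j}|<2^{k(2k+1)}.$$

The least prime $\mathsf p$ not dividing this product is among the first $k(2k+1)$ primes. Give $s$ the color $(\mathsf p,\,W_s\bmod\mathsf p)$, which has $d=O(\log k)$ bits. Distinct aperiodic times within distance $k$ get different colors.

Thin the aperiodic times in $d$ rounds. In round $i$, delete each surviving time whose $i$th color bit is $1$ if a surviving time within distance $k$ has $i$th bit $0$. Call the final survivors **markers**. They have three properties:

- Markers are more than $k$ apart, since two closer ones would differ in some color bit.
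- Every aperiodic time is within $dk$ of a marker, since a time that causes a deletion survives that round.
- Whether $s$ is a marker depends only on the inputs in $[s-(d+1)k,\ s+(d+2)k]$.

**Ticks and payloads.** Each marker $s$ produces a **tick** at time $\tau=s+(d+2)k$. With $L=(2d+2)k+1$, its **payload** is

$$z_\tau=\mu L^{-1/2}\big((-1)^{y_{\tau-i}}\big)_{0\le i<L}.$$

Put $z_t=0$ at other times. Define the **phase** $p_t=\lceil(t-\tau)/r\rceil\bmod2a$ if $\tau<t\le\tau+k$ for a tick $\tau$, and $p_t=0$ otherwise. The phase is $0$ at every tick, changes only by $+1$, and stays constant for at least $r$ steps at a time.

Both $p_t$ and $z_t$ depend only on the last $(2d+4)k+1$ inputs. This number is $O(\beta^{-1}\sqrt n\log^2n)$, which is at most $w$.

**The payloads determine the window.** Suppose two sequences agree on $(t-w,t]$ and last differ, up to time $t$, at $s>t-n$. The words $W_s$ and $W'_s$ differ only in their first letter. If they had periods $i,j\le k$ respectively, then

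$$y_s=y_{s+i}=y'_{s+i}=y'_{s+i+j}=y_{s+i+j}=y_{s+j}=y'_{s+j}=y'_s,$$

which is false. So $s$ is aperiodic in one sequence, say the first. That sequence has a tick $\tau\in[s,s+L)\subset(t-n,t]$. Its payload contains $y_s$, and hence

$$z_\tau\ne0,\qquad z_\tau\ne z'_\tau. \tag{7}$$

**A shift register made of projections.** Let $M=\lceil n/k\rceil+2\le a$, and let $e_0,\dots,e_{2M}$ be orthonormal. For $j=ia+l<2aM$ with $0\le l<a$, put

$$v_j=\cos\frac{\pi l}{2a}\,e_i+\sin\frac{\pi l}{2a}\,e_{i+1}.$$

Put $v_j=0$ for $j\ge2aM$. The nonzero $v_j$ in one residue class modulo $2a$ are orthonormal. Let $\Pi_p$ be the orthogonal projection onto $\operatorname{span}\{v_j:j\equiv p\}\otimes\mathbb R^L$. With $\varrho=\cos(\pi/2a)$,

$$\Pi_{p+1}(v_j\otimes z)=\varrho\,v_{j+1}\otimes z\qquad(j\equiv p\bmod 2a). \tag{8}$$

Our layer, and its idealization with exact projections, are

$$x_t=(1-\mu)x_{t-1}-\gamma(I-\Pi_{p_t})x_{t-1}+v_0\otimes z_t, \tag{9}$$

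$$\bar x_t=(1-\mu)\Pi_{p_t}\bar x_{t-1}+v_0\otimes z_t.$$

Their bounded solutions lie in the unit ball.

The sequence $\Pi_{p_t}x_t$ obeys the second recursion up to the error $(1-\mu)\Pi_{p_t}(I-\Pi_{p_{t-1}})x_{t-1}$. This error vanishes unless the phase changes. When it changes, the old phase has lasted at least $r$ steps, so the error is at most $(1-\gamma)^r\le n^{-4}$. Summing over time gives

$$\|\Pi_{p_t}x_t-\bar x_t\|\le n^{-3}. \tag{10}$$

Let $j(\tau)$ be the number of phase changes in $(\tau,t]$. By (8),

$$\bar x_t=\sum_{\text{ticks }\tau\le t}(1-\mu)^{t-\tau}\varrho^{j(\tau)}\,v_{j(\tau)}\otimes z_\tau.$$

The indices $j(\tau)$ are distinct and congruent to $p_t$. For $\tau>t-n$, we have $j(\tau)\le2a(n/k+1)<2aM\le2a^2$. Such a term is therefore nonzero, and its scalar factor is at least an absolute constant.

**Separation.** Take two sequences as in (7). They have the same phase at time $t$. Compare the components of $\bar x_t$ and $\bar x'_t$ along $v_{j(\tau)}$. There are three cases.

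- The second component is zero. The difference is at least $c\mu$.
- It carries a different payload. Some coordinate has opposite signs, so the difference is at least $c\mu/\sqrt L$.
- It carries the same payload. By (7), that payload comes from a different tick time, so the difference is at least $c\mu^2$.

With (10), we obtain $\|x_t-x_t'\|\ge\nu:=cn^{-2}$.

**Realizing the layer.** For $q\in\{0,1\}^w$, let $\mathcal R_q$ be the set of old weights whose last $w$ inputs are $q$. These sets are $m$ apart. Convolve the indicator of the $m/4$-neighborhood of $\mathcal R_q$ with a product mollifier supported in the ball of radius $m/8$. This gives functions $\chi_q$ with values in $[0,1]$ and disjoint supports. They equal $1$ on $\mathcal R_q$ and satisfy

$$\|\nabla\chi_q\|\le CP/m,\qquad\|\nabla^2\chi_q\|\le CP^2/m^2.$$

Fix a smooth even $\psi$ with $\psi(u)=u^2/2$ for $|u|\le2$, $0\le\psi''\le1$ and $|\psi'|\le3$. The previous window $q$ and the current input $y$ determine the phase $p$ and the payload $z$. Put

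$$g_{q,y}(x)=\gamma\,\psi(\|(I-\Pi_p)x\|)-\langle v_0\otimes z,x\rangle,$$

$$h(\theta,x;y)=\tfrac\mu2\|x\|^2+\sum_q\chi_q(\theta)\,g_{q,y}^{[Cn]}(x).$$

On the unit ball, this layer follows (9). By (4), its curvature in $x$ lies in $[\mu/2,\gamma+3\mu/2]$, and we may take $\Gamma=CnP/m$.

Both the layer and the old losses have curvature in $[1/(2n),\beta-1/w]$. Sequences that differ in $(t-w,t]$ are separated by the old weights. All others that differ in $(t-n,t]$ are separated by $x_t$. Lemma E.1 now gives the stated bounds, with $(2M+1)L=O(n\log n)$ new weights. ∎

### E.4 Completing the Proof

Let $n_*=\lceil C\beta^{-7}\rceil$ with $C$ large. If $n<n_*$, apply Lemma E.2 with $w=n_*$.

Otherwise put $n_0=n$ and $n_{j+1}=\lceil n_j^{2/3}\rceil$, stopping at the first value below $n_*$. Apply Lemma E.2 to that value, and then apply Lemma E.3 repeatedly to return to $n$. At the stage that produces window $n_j$ we have $P\le n_j^C$, so the margin loses a factor at most $n_j^C$. Moreover, $\sum_j\log n_j=O(\log n)$.

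In both cases we obtain an $n$-memory with sharpness at most $\beta$, radius at most $3$, $O(n\log n+\beta^{-C})$ weights, and margin

$$m\ge n^{-C}\exp\!\big(-C\log^2(2/\beta)\big).$$

Run $B$ copies on separate weights, one for each bit of the code. Start each copy at its fixed point for input $0$. For every occurring window of $n$ codewords, choose one history with that window, and let $\Phi$ output its belief. Different windows have weights at least $m$ apart, so $\Phi$ is well defined and $1/m$-Lipschitz. The error is at most $\varepsilon$, and $\kappa\le6\sqrt B/m$. ∎

## F Proof of Theorem 4.2: The Lower Bounds

After $n$ steps, each cell equals its own sensor reading with posterior probability $3/4$. Two histories of length at least $n$ with different last $n$ observations thus have beliefs at distance at least $1/2$. Their decoded beliefs are at least $1/4$ apart. With $D=\operatorname{diam}\mathcal R$, their weights satisfy

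$$\|\theta-\theta'\|\ge m:=D/(4\kappa). \tag{11}$$

**The term $\log n$.** Feed the word $0^n\,1\,0^n$. Let $\vartheta_0,\dots,\vartheta_n$ be the weights from just after the $1$ onward, and put $\mathcal L=\eta\ell(\cdot\,;0)$. Consecutive windows differ, so descent and (11) give

$$\mathcal L(\vartheta_0)-\mathcal L(\vartheta_n)\ge nm^2/2.$$

The gradient $\nabla\mathcal L(\vartheta_n)$ is a difference of reachable weights, so its norm is at most $D$. Since $\nabla^2\mathcal L\preceq I$, the left side is at most $3D^2/2$. Therefore $\kappa^2\ge n/48$.

**The term $\log^2(2/\beta)$.** We may assume $\beta\le1/256$. Put $J=\lfloor\frac12\log_2(1/\beta)\rfloor$, and define the Thue–Morse words

$$A_0=0,\qquad B_0=1,\qquad A_{k+1}=A_kB_k,\qquad B_{k+1}=B_kA_k.$$

We use three standard facts [20]. A convex gradient step of sharpness at most $1$ is an averaged nonexpansive map. Compositions of averaged maps are averaged. A bounded orbit of an averaged map on $\mathbb R^P$ converges to a fixed point.

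Feeding $A_J$ repeatedly therefore produces, in the limit, a periodic orbit $x_0,\dots,x_{2^J}=x_0$ in $\overline{\mathcal R}$. Let

$$\delta_k=\max_i\|x_{(i+1)2^k}-x_{i2^k}\|.$$

For a word $W$, let $d_W(x)$ be the displacement caused by feeding $W$ from $x$. Each step is nonexpansive and $\eta\nabla\ell$ is $\beta$-Lipschitz. Hence $d_W$ is $|W|\beta$-Lipschitz.

All points $x_{i2^k}$ lie within $2^{J-k}\delta_k$ of $x_0$. The increment over an aligned block $W\in\{A_k,B_k\}$ is thus within $2^J\beta\delta_k$ of $d_W(x_0)$.

Each aligned block of length $2^{k+1}$ contains one $A_k$ and one $B_k$. Its increment is therefore within $2^{J+1}\beta\delta_k$ of the fixed vector $d_{A_k}(x_0)+d_{B_k}(x_0)$. These increments sum to zero around the orbit, so that vector has norm at most $2^{J+1}\beta\delta_k$. It follows that

$$\delta_{k+1}\le2^{J+2}\beta\,\delta_k\le\beta^{1/4}\delta_k.$$

The words $A_{J-1}$ and $B_{J-1}$ end in different letters. Passing to the limit in (11) gives $\delta_{J-1}\ge m$. Since $\delta_0\le D$, we conclude that $4\kappa\ge\beta^{-(J-1)/4}$. Averaging the two lower bounds on $\log\kappa$ proves (i).

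**Linear heads.** The step is $\theta\mapsto A\theta+u_y$, where $A=I-2\eta F^\top F$ is symmetric. Put $u=u_1-u_0$. Every vector $A^ju$ is a difference of reachable weights. Hence $\|u\|\le D$, and $u$ has no component along eigenvalues outside $[-1,1]$.

Borwein, Erdélyi and Kós [19] prove that for every $d\ge2$ there is a nonzero polynomial $q$ of degree at most $d$, with coefficients in $\{-1,0,1\}$, such that $\sup_{[0,1]}|q|\le e^{-c\sqrt d}$.

For $n\ge5$, take $d=\lfloor(n-1)/2\rfloor$ and $p(z)=q(z^2)$. Its coefficient sequence is the difference of two distinct binary words of length $n$. The weights reached by these words, with the constant coefficient fed last, differ by $p(A)u$. By (11),

$$\frac D{4\kappa}\le\|p(A)u\|\le e^{-c\sqrt d}\,D.$$

For $n<5$, (11) gives $\kappa\ge1/4$. This proves (ii). ∎
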